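\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{A Short Proof of Asymptotic Normality for the Difference of Two Categorical Gini Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives an elementary proof of the normal limit behind the test of Hewage and Sang \cite{HS} for comparing two categorical Gini correlations. The sample correlation is bounded, so a single algebraic identity linearizes it in mean square. The classical central limit theorem then yields asymptotic normality under second moments, for dependent predictors of any dimensions, with the exact standard deviation as the normalizer. The theorem in \cite{HS} needs a correction, because its assumptions admit degenerate cases in which its conclusion fails. We show that our argument covers every distribution satisfying those assumptions for which the conclusion is true.
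\end{abstract}

\section{Introduction}

In a classification problem, one often wants to know which of two groups of numerical predictors is more strongly associated with the class label. The categorical Gini correlation (CGC) of Dang \emph{et al}.~\cite{Dang} measures this association without a model. Let $Z$ take the values $1,\dots,K$ with probabilities $p_k>0$. Let $X\in\R^p$ be non-constant, with distribution $F$ and with conditional distribution $F_k$ given $Z=k$. The Gini mean difference (GMD) of a distribution $Q$ is $\Delta_Q=\E\|V-V'\|$, where $V,V'$ are independent draws from $Q$. The CGC is
\[
\rho_g(X,Z)=1-\frac{\sum_{k=1}^Kp_k\Delta_{F_k}}{\Delta_F}.
\]
It lies in $[0,1]$, and it is closely related to the distance-based analysis of variance of Rizzo and Sz\'ekely \cite{RS}.

Hewage and Sang \cite{HS} compare two predictors through the difference of their sample CGCs. Their main result, Theorem 2.1 there, asserts that when the population CGCs agree, this difference divided by its standard deviation is asymptotically standard normal. Their proof follows \cite[Theorem 4.2]{Dang}. It splits the numerators into $K(K-1)$ two-sample statistics with four-argument kernels, projects each of them, and handles the estimated denominators by Slutsky's theorem. The last step drops terms of the form $\sqrt n\,\hat\rho\,(\widehat\Delta-\Delta)/\Delta$, which in general do not vanish. The proof also does not relate the exact variance to the variance of the limit.

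The closest other argument is that of Zhang \emph{et al}.~\cite{Zhang} for a single Gini covariance. They use the joint normality of the pooled and within-class GMDs, and we start from the same statistics. For a difference of dependence measures, the standard route is Hoeffding's joint limit theorem for $U$-statistics \cite{Hoeffding}, as in Bounliphone \emph{et al}.~\cite{Boun}. Here that route would apply the delta method to $3K+2$ statistics, and it would still leave the exact variance untreated.

Our proof treats one predictor at a time and obtains the limit law and the variance together. It needs no two-sample kernels, no limit theorem for $U$-statistics, no delta method, and no separate treatment of the class proportions. Two of its devices are standard and are written out in full: Hoeffding's projection \cite{Hoeffding} of a single GMD, and the usual truncation argument for uniform integrability. The contributions are:
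\begin{itemize}
\item A three-step proof of asymptotic normality that serves both the null and the alternative hypotheses.
\item A proof that its nondegeneracy condition is necessary under the null hypothesis, together with examples showing that the condition used in \cite{HS} is not sufficient.
\end{itemize}

Throughout, $\|\cdot\|$ is the Euclidean norm and a bar denotes an average over the $n$ observations. We write $R_n=O_2(c_n)$ when $(\E R_n^2)^{1/2}/c_n$ is bounded, and $R_n=o_2(c_n)$ when this ratio tends to zero.

Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:con} concludes. The proofs are in the Appendix, where the proof of the main theorem comes first and is independent of the others.

\section{The difference of two categorical Gini correlations}\label{sec:main}

Let $Y\in\R^q$ be a second non-constant predictor, with distribution $G$ and conditional distributions $G_k$. Put $\rho_1=\rho_g(X,Z)$ and $\rho_2=\rho_g(Y,Z)$. The null hypothesis is $\mathcal H_0:\rho_1=\rho_2$.

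As in \cite{HS}, the data $(X_i,Y_i,Z_i)$, $1\le i\le n$, are independent copies of $(X,Y,Z)$, and $n_k$ of them fall in class $k$. The sample GMD of a set of observations is the average distance over pairs with distinct indices. Denote it by $\widehat\Delta_F$ for all the $X_i$, and by $\widehat\Delta_{F_k}$ for those in class $k$. Define
\[
\widehat S_F=\sum_{k=1}^K\frac{n_k}{n}\widehat\Delta_{F_k},
\qquad
\hat\rho_1=1-\frac{\widehat S_F}{\widehat\Delta_F},
\]
and define $\widehat S_G$ and $\hat\rho_2$ in the same way from the $Y_i$. The test statistic and its exact variance are
\[
D_n=\hat\rho_1-\hat\rho_2,\qquad \sigma_n^2=\var(D_n).
\]
We take the sample GMD of fewer than two observations to be $0$, and we set $0/0=0$. These conventions apply only on events of exponentially small probability, so any other bounded choice of $D_n$ on those events gives the same limits.

\subsection{Asymptotic Normality}

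The conditions of \cite{HS} are as follows.
\begin{description}
\item[C1.] $\E\|X\|^2$ and $\E\|Y\|^2$ are finite.
\item[C2.] $n_k/n\to p_k>0$ for each $k$.
\item[C3.] At least one of $\rho_1,\rho_2$ is positive.
\item[C4.] There are no real $a,b$ with $Y=aX+b$ almost surely.
\end{description}
Condition \textbf{C2} holds almost surely under random sampling. The assertion of \cite[Theorem 2.1]{HS} is that \textbf{C1}--\textbf{C4} and $\mathcal H_0$ imply
\begin{equation}\label{claim}
D_n/\sigma_n\dto\mathcal N(0,1).
\end{equation}
The role of \textbf{C4} there is to make the limiting variance positive. It does not do so, and Section~\ref{sec:ex} shows that \eqref{claim} can fail. We therefore identify the limiting variance explicitly.

For $V\sim Q$, let
\[
e_Q(x)=2\E\|x-V\|-\Delta_Q .
\]
This function is continuous, it differs from $2\|x\|$ by a bounded amount, and $\E e_Q(V)=\Delta_Q$. Set
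\[
\phi_1(x,k)=\frac{(1-\rho_1)e_F(x)-e_{F_k}(x)}{\Delta_F},\qquad
\phi_2(y,k)=\frac{(1-\rho_2)e_G(y)-e_{G_k}(y)}{\Delta_G}.
\]
Under \textbf{C1}, both $\phi_1(X,Z)$ and $\phi_2(Y,Z)$ are centered and square integrable. Write
\[
\psi=\phi_1(X,Z)-\phi_2(Y,Z),\qquad \tau^2=\E\psi^2,
\]
and let $\psi_i$ be the value of $\psi$ at the $i$th observation.

\begin{theorem}\label{thm:main}
Under \textbf{C1},
\begin{equation}\label{linear}
D_n-(\rho_1-\rho_2)=\frac1n\sum_{i=1}^n\psi_i+o_2(n^{-1/2}).
\end{equation}
Hence $\sqrt n\{D_n-(\rho_1-\rho_2)\}\dto\mathcal N(0,\tau^2)$ and $n\sigma_n^2\to\tau^2$. If $\tau>0$, then
\[
\frac{D_n-(\rho_1-\rho_2)}{\sigma_n}\dto\mathcal N(0,1),
\]
which under $\mathcal H_0$ is \eqref{claim}.
\end{theorem}

The next result shows that nothing is lost by requiring $\tau>0$.

\begin{theorem}\label{thm:converse}
Assume \textbf{C1}, \textbf{C3}, $\mathcal H_0$ and $\tau=0$. Then either $D_n=0$ almost surely for every $n$, or $nD_n$ converges in distribution to a law that is neither a point mass nor normal. In neither case are there constants $c_n>0$ with $D_n/c_n\dto\mathcal N(0,1)$.
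\end{theorem}

\begin{corollary}\label{cor}
Under \textbf{C1}--\textbf{C3} and $\mathcal H_0$, with or without \textbf{C4}, statement \eqref{claim} holds if and only if $\tau>0$. In particular, it holds whenever $\|X\|/\Delta_F-\|Y\|/\Delta_G$ is not essentially bounded.
\end{corollary}

\begin{remark}
The last condition is met if $(X,Y)$ has a nonsingular normal distribution in some class. It is also met if one of $X,Y$ is unbounded and the two are independent, either unconditionally or given $Z$.
\end{remark}

\subsection{Fixed Class Sizes}

Several simulations in \cite{HS} fix the class sizes in advance, and the same proof applies to that design. Let $\delta_n$ be the value of $\rho_1-\rho_2$ when the class probabilities are changed to $n_k/n$ and the conditional distributions are kept.

\begin{proposition}\label{prop}
Suppose the labels are deterministic, and the pairs $(X_i,Y_i)$ are drawn independently from the corresponding conditional distributions. Under \textbf{C1} and \textbf{C2},
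\[
D_n-\delta_n=\frac1n\sum_{i=1}^n(\psi_i-\E\psi_i)+o_2(n^{-1/2}).
\]
If $\sum_kp_k\var(\psi\mid Z=k)>0$, then $(D_n-\delta_n)/\sigma_n\dto\mathcal N(0,1)$. If, in addition, $\mathcal H_0$ holds and $n_k=np_k+o(\sqrt n)$ for each $k$, then \eqref{claim} holds.
\end{proposition}

\section{Examples}\label{sec:ex}

Both examples satisfy \textbf{C1}--\textbf{C4} and $\mathcal H_0$, and both violate \eqref{claim}. A related phenomenon, a degenerate estimator of a nonzero maximum mean discrepancy, was described by Wei, Jalali and Sutherland \cite{Wei}.

\begin{example}[Permuted coordinates]
Let $X\in\R^2$ have a density and a finite second moment, with $\rho_1>0$. Obtain $Y$ by exchanging the two coordinates of $X$. Condition \textbf{C4} holds because $X$ is not supported on a line. All distances are preserved, so $\rho_1=\rho_2$ and $D_n=0$. This is an instance of the orthogonal invariance noted in \cite{Dang}.
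\end{example}

\begin{example}[A non-normal limit in one dimension]
Let $Z$ be uniform on $\{1,2,3\}$. Take $X=Y=-1$ in class 1 and $X=Y=1$ in class 2. In class 3, let $X$ and $Y$ be independent uniform signs. Then $\Delta_F=\Delta_G=1$ and $\rho_1=\rho_2=2/3$. Condition \textbf{C4} holds because all four pairs of signs occur. However, $\phi_1=\phi_2=1/3-I(Z=3)$ almost surely, so $\tau=0$.

The limit can be computed directly. Since $|x-x'|=1-xx'$ for signs, the sample GMD of $m\ge2$ signs with sum $s$ satisfies $m\widehat\Delta=m-(s^2-m)/(m-1)$. By the central limit theorem,
\[
\sqrt{3/n}\,\Big(\sum_{Z_i=3}X_i,\ \sum_{Z_i=3}Y_i,\ \sum_{Z_i\ne3}X_i\Big)\dto(U,V,\sqrt2N),
\]
where $U,V,N$ are independent standard normal variables. Substituting into the identity
$\widehat\Delta_FD_n=(\widehat S_G-\widehat S_F)-(1-\hat\rho_2)(\widehat\Delta_G-\widehat\Delta_F)$ gives
\[
nD_n\dto U^2-V^2-\frac{(U+\sqrt2N)^2-(V+\sqrt2N)^2}{9}
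=\frac{(U-V)\{8(U+V)-2\sqrt2N\}}{9}.
\]
The limit is a product of two independent centered normal variables, which is not normal.
\end{example}

\section{Conclusions and Future work}\label{sec:con}

Because the sample CGC is bounded, its linearization holds in mean square under second moments alone. This gives the normal limit and the asymptotics of the exact variance at once. It proves the theorem of \cite{HS} with \textbf{C4} replaced by $\tau>0$, and under random sampling no weaker replacement is possible. We have not studied the jackknife and bootstrap procedures of \cite{HS}. It would be useful to have a test that keeps its level when $\tau$ is zero or close to zero.

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first treat $X$ alone. Write $r=1-\rho_1$, $\hat r=\widehat S_F/\widehat\Delta_F$, $a_i=e_F(X_i)$ and $b_i=e_{F_{Z_i}}(X_i)$. The pairs $(a_i,b_i)$ are i.i.d.\ and square integrable, with $\E a_i=\Delta_F$ and $\E b_i=r\Delta_F$.

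\medskip\noindent\emph{Step 1: a sample GMD is nearly an average.}
Let $V_1,\dots,V_m$ be i.i.d.\ from a distribution $Q$ with finite second moment, and let $\widehat\Delta$ be their sample GMD. Put $h_Q(x,x')=\|x-x'\|-\{e_Q(x)+e_Q(x')\}/2$. For $m\ge2$,
\begin{equation}\label{gmd}
m\widehat\Delta-\sum_{i=1}^me_Q(V_i)=\frac2{m-1}\sum_{i<j}h_Q(V_i,V_j).
\end{equation}
Since $\E h_Q(x,V_1)=0$ for every $x$, the summands on the right are orthogonal. The right side therefore has second moment $\frac{2m}{m-1}\E h_Q(V_1,V_2)^2$. So the left side is bounded in $L^2$ over all $m$, including $m=0,1$. Apply this to the whole sample and, conditionally on the labels, to each class. As $n\widehat S_F=\sum_kn_k\widehat\Delta_{F_k}$, we obtain
\begin{equation}\label{averages}
\widehat\Delta_F=\bar a+O_2(n^{-1}),\qquad \widehat S_F=\bar b+O_2(n^{-1}).
\end{equation}

\medskip\noindent\emph{Step 2: the ratio is bounded.}
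Let $s_i=n^{-1}\sum_{l=1}^n\|X_i-X_l\|$. The triangle inequality gives $\|X_i-X_j\|\le s_i+s_j$. Averaging over the pairs in class $k$ gives $n_k\widehat\Delta_{F_k}\le2\sum_{Z_i=k}s_i$. Summing over $k$ gives $n\widehat S_F\le2(n-1)\widehat\Delta_F$. Hence $0\le\hat r\le2$, and $\hat r\widehat\Delta_F=\widehat S_F$ even when $\widehat\Delta_F=0$.

\medskip\noindent\emph{Step 3: linearization.}
By \eqref{averages} and Step 2, $\hat r\bar a-\bar b=O_2(n^{-1})$. This rearranges to
\begin{equation}\label{key}
\Delta_F(r-\hat r)=(r\bar a-\bar b)+(\hat r-r)(\bar a-\Delta_F)+O_2(n^{-1}).
\end{equation}
Both $r\bar a-\bar b$ and $\bar a-\Delta_F$ are centered averages, and $|\hat r-r|\le2$. So \eqref{key} shows that $\E(\hat r-r)^2\to0$.

By the central limit theorem, $T_n=\sqrt n(\bar a-\Delta_F)$ converges in distribution to a normal variable $T$, and $\E T_n^2=\E T^2$. For every $M>0$,
\[
\E\{(\hat r-r)^2T_n^2\}\le M\,\E(\hat r-r)^2+4\{\E T_n^2-\E\min(T_n^2,M)\}
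\longrightarrow4\{\E T^2-\E\min(T^2,M)\}.
\]
Letting $M\to\infty$ shows that the product term in \eqref{key} is $o_2(n^{-1/2})$. Dividing \eqref{key} by $\Delta_F$ now gives
\[
\hat\rho_1-\rho_1=\frac1n\sum_{i=1}^n\phi_1(X_i,Z_i)+o_2(n^{-1/2}).
\]
Subtracting the same expansion for $Y$ proves \eqref{linear}. The triangle inequality for standard deviations then gives $\sqrt n\,\sigma_n\to\tau$, and the central limit theorem for the $\psi_i$ gives the remaining assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
This converse uses three classical results.
\begin{itemize}
\item[(a)] Let $\xi_i$ be i.i.d., and let $\kappa$ be a symmetric kernel with $\E\{\kappa(\xi_1,\xi_2)\mid\xi_1\}=0$ and $0<\E\kappa(\xi_1,\xi_2)^2<\infty$. Then $n^{-1}\sum_{i\ne j}\kappa(\xi_i,\xi_j)\dto\sum_l\lambda_l(N_l^2-1)$, where the $N_l$ are independent standard normal variables and $\sum_l\lambda_l^2=\E\kappa(\xi_1,\xi_2)^2$ \cite[Section 5.5.2]{Serfling}.
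\item[(b)] If a sequence of random variables has limit laws under two positive scalings, and neither limit is a point mass, then each is an affine image of the other \cite[Theorem 14.2]{Bill}.
\item[(c)] There is a map $\Phi$ from $\R^p$ into a Hilbert space, with norm $|\cdot|$, such that $|\Phi(x)-\Phi(x')|^2=2\|x-x'\|$ \cite{Schoenberg}. Its use for distance statistics follows Lyons \cite{Lyons}.
\end{itemize}

Rescale $X$ and $Y$ so that $\Delta_F=\Delta_G=1$. Write $\rho=\rho_1=\rho_2>0$ and $r=1-\rho$. If $r=0$, both predictors are constant within each class and $D_n=0$. So assume $0<r<1$.

Let $\xi=(x,y,k)$ and $\xi'=(x',y',k')$ range over the support $\mathcal S$ of $(X,Y,Z)$, and put $\xi_i=(X_i,Y_i,Z_i)$. Since $\tau=0$, continuity gives $\phi_1=\phi_2=:\phi$ on $\mathcal S$. With $\alpha(\xi)=e_F(x)-e_G(y)$, this says that
\begin{equation}\label{equal}
e_{F_k}(x)-e_{G_k}(y)=r\alpha(\xi)\quad\text{on }\mathcal S.
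\end{equation}

\medskip\noindent\emph{The second-order term.}
Define $H_F(\xi,\xi')=rh_F(x,x')-p_k^{-1}I(k=k')h_{F_k}(x,x')$, and define $H_G$ similarly. The remainders in \eqref{gmd} are $O_P(1)$ and $n_k/n\to p_k$, so
\[
n(r\widehat\Delta_F-\widehat S_F)=n\bar\phi+\frac1n\sum_{i\ne j}H_F(\xi_i,\xi_j)+o_P(1).
\]
The first term on the right is $O_P(\sqrt n)$ and the second is $O_P(1)$. To obtain $n(\hat\rho_1-\rho)$, multiply by $1/\widehat\Delta_F=1-(\bar a-1)+O_P(n^{-1})$. Subtracting the corresponding expression for $Y$ gives
\begin{align*}
nD_n&=\frac1n\sum_{i\ne j}(H_F-H_G)(\xi_i,\xi_j)-n\bar\phi\,\bar\alpha+o_P(1)\\
&=\frac1n\sum_{i\ne j}\kappa(\xi_i,\xi_j)-\E\{\phi(\xi_1)\alpha(\xi_1)\}+o_P(1),
\end{align*}
where the second line uses the law of large numbers and
\[
\kappa(\xi,\xi')=(H_F-H_G)(\xi,\xi')-\tfrac12\{\phi(\xi)\alpha(\xi')+\phi(\xi')\alpha(\xi)\}.
\]
This kernel is symmetric, continuous and square integrable, and $\E\kappa(\xi,\xi_1)=0$ for every $\xi$.

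If $\E\kappa(\xi_1,\xi_2)^2>0$, then (a) gives a limit law for $nD_n$ with fourth cumulant $48\sum_l\lambda_l^4>0$. That law is neither a point mass nor normal, and (b) excludes a normal limit under any other scaling.

\medskip\noindent\emph{The case of a vanishing kernel.}
Otherwise, by continuity, $\kappa=0$ on all of $\mathcal S\times\mathcal S$. We claim that $\alpha=0$ on $\mathcal S$. Put $t_k=(1-p_k)/p_k$. From $h_Q(x,x)=-e_Q(x)$ and \eqref{equal},
\[
0=\kappa(\xi,\xi)=\alpha(\xi)\{rt_k-\phi(\xi)\}.
\]
It therefore suffices to consider a point with $\phi(\xi)=rt_k$.

Take $\Phi$ from (c), translated so that $\E\Phi(X)=0$, and let $\beta_k=\E\{\Phi(X)\mid Z=k\}$. Expanding squares gives
\[
e_F(x)=|\Phi(x)|^2,\qquad e_{F_k}(x)=|\Phi(x)-\beta_k|^2,\qquad \sum_lp_l|\beta_l|^2=\rho .
\]
Since $p_k\beta_k=-\sum_{l\ne k}p_l\beta_l$, the Cauchy--Schwarz inequality gives $p_k^2|\beta_k|^2\le(1-p_k)(\rho-p_k|\beta_k|^2)$. Equivalently, $|\beta_k|^2\le\rho t_k$. Completing the square,
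\[
\phi(\xi)=r|\Phi(x)|^2-|\Phi(x)-\beta_k|^2
=\frac r\rho|\beta_k|^2-\rho\Big|\Phi(x)-\frac{\beta_k}\rho\Big|^2\le rt_k .
\]
Equality forces $|\beta_k|^2=\rho t_k$ and $\Phi(x)=\beta_k/\rho$, so that $e_F(x)=t_k/\rho$. The same argument for $Y$ gives $e_G(y)=t_k/\rho$. Thus $\alpha(\xi)=0$, which proves the claim.

By the claim and \eqref{equal}, on $\mathcal S\times\mathcal S$ we have
\[
0=\kappa(\xi,\xi')=\{r-p_k^{-1}I(k=k')\}\,\big(\|x-x'\|-\|y-y'\|\big).
\]
The first factor is never zero, because $0<r<1$. Hence the $X_i$ and the $Y_i$ almost surely have the same pairwise distances, and $D_n=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The equivalence combines Theorems \ref{thm:main} and \ref{thm:converse}. Since each $e_Q(x)-2\|x\|$ is bounded, under $\mathcal H_0$ so is $\psi+2\rho_1(\|X\|/\Delta_F-\|Y\|/\Delta_G)$. As $\rho_1>0$, the stated unboundedness rules out $\psi=0$ almost surely.
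\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
In the proof of Theorem \ref{thm:main}, replace $F$ by $F^{(n)}=\sum_k(n_k/n)F_k$, and replace $r$ by $r_n=\sum_k(n_k/n)\Delta_{F_k}/\Delta_{F^{(n)}}$. Then $\E\bar a=\Delta_{F^{(n)}}\to\Delta_F$, $\E\bar b=r_n\Delta_{F^{(n)}}$ and $r_n\to r$.

In Step 1, only the pooled sample needs a new argument. Put $h=h_{F^{(n)}}$, $h_j(x)=\E h(x,X_j)$ and $c_{ij}=\E h_j(X_i)$. The variables
\[
u_{ij}=h(X_i,X_j)-h_j(X_i)-h_i(X_j)+c_{ij},\qquad i<j,
\]
are orthogonal and have uniformly bounded second moments. Since $\sum_jh_j\equiv0$,
\[
\sum_{i<j}h(X_i,X_j)=\sum_{i<j}u_{ij}-\sum_ih_i(X_i)+\frac12\sum_ic_{ii}=O_2(n).
\]
So \eqref{averages} holds. Step 2 is deterministic and is unchanged.

For Step 3, note that $e_{F^{(n)}}-e_F\to0$ uniformly, because each $e_{F_k}(x)-2\|x\|$ is bounded. Replacing $e_{F^{(n)}}$ by $e_F$ and $r_n$ by $r$ in the centered averages therefore costs $o_2(n^{-1/2})$. The central limit theorem within each class gives $T_n\dto T$ for a normal $T$ with $\E T_n^2\to\E T^2$, which is all that Step 3 needs. This proves the expansion.

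The normal limit and $n\sigma_n^2\to\sum_kp_k\var(\psi\mid Z=k)$ follow as before. Finally, $\delta_n$ is a smooth function of the class proportions, so under $\mathcal H_0$ it is $O(\max_k|n_k/n-p_k|)$. This gives the last assertion.
\end{proof}

\end{document}
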